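# What an Infinitely Wide Network Learns under Jacobian Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang (2024) identified the function to which an infinitely wide multilayer perceptron (MLP) converges under Jacobian-regularised training. We ask how much this function knows about the target. For $N$ uniform inputs on the sphere in $\mathbb R^d$, we find the exact order of its correlation with a linear target at every polynomial sample size $N\gg d^2$, including the critical sizes $N\asymp d^k$. The order does not depend on the regularisation coefficient, and it is a periodic function of $\log_dN$. For GeLU networks with at least two hidden layers, the correlation oscillates between $d^{-1/2}$ and $d^{-1/4}$. For erf networks, it is of constant order when $N$ is an odd power of $d$, and falls to $d^{-1/2}$ at even powers. We also prove that the GeLU networks classify a noiseless halfspace at chance level at all these sample sizes, even with the best decision threshold.

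## 1 Introduction

Penalising the input-output Jacobian at the training inputs is a common way of encouraging robustness (Hoffman et al., 2019). Kim and Yang (2024) developed the infinite-width theory of this *robust training*. They showed that it is governed by a Jacobian Neural Tangent Kernel (JNTK) and converges to an explicit predictor $f_{\rm ntk}$. Their experiments on small datasets suggested that the penalty aligns accuracy with robustness.

Our goal is to determine what $f_{\rm ntk}$ predicts away from the training set. A gradient penalty is expected to shrink a predictor towards a constant. Shrinkage alone is harmless, since rescaling undoes it and a thresholded classifier ignores it. So we ask whether the *shape* of $f_{\rm ntk}$ approaches the target as the sample grows.

We show that it does not. The part of $f_{\rm ntk}$ that carries the target has size $1/d$ at every polynomial sample size $N\gg d^2$. It is accompanied by a sampling fluctuation that is present even for noiseless labels, and whose size is periodic in $\log_dN$. For deep GeLU networks, the fluctuation always exceeds the signal by a factor of order at least $d^{1/4}$.

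We then show that thresholding does not recover the signal. For example, take a deep GeLU network and $N=d^{5/2}$ examples labelled by a halfspace through the origin. Standard training has test accuracy tending to $1$. Robust training with any positive coefficient, run to convergence, has test accuracy tending to $1/2$.

Section 2 fixes the model. Sections 3 and 4 state the results on regression and classification, and Section 5 discusses related works. All proofs are in the appendices.

## 2 Setup

We consider the bias-free MLPs of Kim and Yang (2024), with $L$ hidden layers and activation $\phi$. The widths are already infinite, so we use $d$ for the input dimension. Throughout, $z\sim\mathcal N(0,1)$.

**Assumption 2.1 (Activation).** The functions $\phi,\dot\phi,\ddot\phi$ are Lipschitz, $\mathbb E\phi(z)^2=1$, and $\phi$ is not affine.

Let $\Sigma^{(0)}(x,x')=x\cdot x'$. For a centred Gaussian process $g$ with kernel $\Sigma^{(l)}$, put
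$$\Sigma^{(l+1)}(x,x')=\mathbb E[\phi(g(x))\phi(g(x'))],\qquad \Gamma^{(l)}(x,x')=\mathbb E[\dot\phi(g(x))\dot\phi(g(x'))].$$
The NTK and the limiting JNTK are
$$K=\sum_{l=0}^L\Sigma^{(l)}\prod_{j=l}^{L-1}\Gamma^{(j)},\qquad \Theta=\begin{pmatrix}K&\partial_{x'}K^\top\\ \partial_xK&\partial_x\partial_{x'}^\top K\end{pmatrix}.$$
Given data $(x_i,y_i)_{i\le N}$, let $\boldsymbol\Theta$ be the block Gram matrix of $\Theta$, and let $\mathbf y$ stack the vectors $(y_i,0,\dots,0)\in\mathbb R^{1+d}$. We study
$$f_{\rm ntk}(x)=\Theta(x,x_{1:N})_0\,\boldsymbol\Theta^{-1}\mathbf y,\tag{1}$$
where the subscript $0$ selects the first row.

Theorem 4.6 of Kim and Yang identifies (1) as the limit of the fully trained network at large width and small output scale, when $\boldsymbol\Theta\succ0$, the inputs have unit norm and $|y_i|\le1$. Their formula scales the gradient coordinates by $\sqrt\lambda$, where $\lambda\in(0,1]$ is the regularisation coefficient. These factors cancel, because the gradient coordinates of $\mathbf y$ are zero.

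For unit vectors $x,x'$ with $x\cdot x'=t$, define
$$\mathbf K(t)=\begin{pmatrix}1&\partial_{r'}\\ \partial_r&\partial_r\partial_{r'}\end{pmatrix}K(rx,r'x')\Big|_{r=r'=1}.$$

**Lemma 2.2 (Expansion of the Kernel).** *Under Assumption 2.1, $\mathbf K(t)=\sum_{k\ge0}A_kt^k$ for summable positive semidefinite matrices $A_k$ that do not depend on $d$. Their upper-left entries $a_k$ satisfy $\sum ka_k<\infty$. Moreover, $\sum_{k>m}A_k\succ0$ for every $m$.*

We call $\mathcal K=\{k\ge1:a_k>0\}$ the set of *active degrees*.

**Assumption 2.3 (Non-degeneracy).** $A_1+A_3\succ0$.

The next lemma covers the two activations in the experiments of Kim and Yang, normalised as in Assumption 2.1.

**Lemma 2.4 (GeLU and erf).** *For GeLU with $L\ge2$, Assumption 2.3 holds and $\mathcal K=\{1,2,3,\dots\}$. For erf with $L\ge1$, it holds and $\mathcal K=\{1,3,5,\dots\}$.*

**Assumption 2.5 (Dataset).** The examples are i.i.d., with $x$ uniform on $\mathbb S^{d-1}$, and there are constants $M,\gamma>0$ such that:

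1. $N/d^2\to\infty$ and $N\le d^M$;
2. $\sup_d\mathbb E|y|^p<\infty$ for every $p$;
3. $\mathbb E[y\,w(x)]\ge\gamma$ for some linear function $w$ with $\mathbb Ew(x)^2=1$.

For a unit vector $v$, both $y=\sqrt d\,v\cdot x$ and $y=\operatorname{sign}(v\cdot x)$ are allowed. Limits are taken as $d\to\infty$. The constants in $\lesssim$ and $\asymp$ depend only on $\phi,L,M,\gamma$ and the moment bounds. Variances, covariances and correlations refer to a fresh example, with the training set fixed.

## 3 Learning Curve of Robust Training

The behaviour of $f_{\rm ntk}$ is determined by the number
$$\tau=1+d\sum_{k\in\mathcal K}\min\Big(\frac{d^{k-1}}N,\frac N{d^{k-1}}\Big).$$

**Theorem 3.1 (Signal and Fluctuation).** *Suppose that Assumptions 2.1, 2.3 and 2.5 hold. With probability tending to one, $\lambda_{\min}(\boldsymbol\Theta)\gtrsim1$ and*
$$\operatorname{Var}(f_{\rm ntk})\asymp\frac\tau{d^2},\qquad \operatorname{Cov}(f_{\rm ntk},w)\asymp\frac1d,\qquad |\operatorname{Cov}(f_{\rm ntk},y)|\lesssim\frac1d.$$
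*In particular, $|\operatorname{Corr}(f_{\rm ntk},y)|\lesssim\tau^{-1/2}$. If $\mathbb E[y\mid x]$ is affine, then $\operatorname{Corr}(f_{\rm ntk},y)\asymp\tau^{-1/2}$.*

The eigenvalue bound shows that the full-rank assumption of Kim and Yang holds in this setting. The correlation bound says that the best affine recalibration of $f_{\rm ntk}$ explains a fraction $O(1/\tau)$ of the label variance. Substituting Lemma 2.4 into the definition of $\tau$ gives the following law.

**Corollary 3.2 (Periodic Learning Curves).** *Let Assumption 2.5 hold with $\mathbb E[y\mid x]$ affine, and put $\alpha=\log_dN$. With probability tending to one,*
$$\operatorname{Corr}(f_{\rm ntk},y)^2\asymp\begin{cases}d^{\,\operatorname{dist}(\alpha,\mathbb Z)-1}&\text{for GeLU with }L\ge2,\\ d^{\,\operatorname{dist}(\alpha,2\mathbb Z)-1}&\text{for erf with }L\ge1.\end{cases}$$

The order of the correlation at the first few sample sizes is as follows.

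| $N$ | $d^{5/2}$ | $d^3$ | $d^{7/2}$ | $d^4$ | $d^{9/2}$ | $d^5$ |
|---|---|---|---|---|---|---|
| GeLU | $d^{-1/4}$ | $d^{-1/2}$ | $d^{-1/4}$ | $d^{-1/2}$ | $d^{-1/4}$ | $d^{-1/2}$ |
| erf | $d^{-1/4}$ | $1$ | $d^{-1/4}$ | $d^{-1/2}$ | $d^{-1/4}$ | $1$ |

The formula for $\tau$ has a simple reading. There are about $d^k$ harmonics of degree $k$, and $Nd$ gradient constraints. If $d^k\ll Nd$, the constraints suppress this degree. If $d^k\gg Nd$, its small kernel eigenvalue suppresses it. A degree with $d^k\approx Nd$ escapes both effects, and is used to memorise labels. Increasing $N$ only passes this role to the next active degree.

The proof replaces $f_{\rm ntk}$ by a polynomial ridge estimator and tests its optimality equation against suitable functions. Each example contributes $d+1$ constraints, so deleting one is an update of rank $d+1$. The resulting leave-one-out matrices concentrate in Frobenius norm when $N\gg d^2$. No separation between $N$ and the powers of $d$ is needed.

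## 4 Classification after Robust Training

A predictor can be uncorrelated with the labels and still classify better than chance. The next theorem rules this out for $f_{\rm ntk}$.

**Theorem 4.1 (Chance-Level Accuracy).** *Suppose that Assumptions 2.1, 2.3 and 2.5 hold and $\tau\to\infty$. Let $y\in\{-1,1\}$ have mean zero, and let $\mathbb E[y\mid x]$ depend only on $v\cdot x$ for a unit vector $v$. Then, in probability over the training set,*
$$\sup_{\theta\in\mathbb R}\Big|\mathbb P_{x,y}\big(\operatorname{sign}(f_{\rm ntk}(x)-\theta)=y\big)-\tfrac12\Big|\to0.$$

For GeLU with $L\ge2$ we have $\tau\gtrsim\sqrt d$, so the theorem applies at every polynomial sample size $N\gg d^2$. The main step is a reflection argument, which shows that the direction $v$ carries a vanishing share of the squared gradient of the predictor.

For comparison, suppose that all $a_k$ are positive and $d^{\ell+\delta}\le N\le d^{\ell+1-\delta}$ for some $\delta>0$. The standard NTK interpolant then approaches the projection of the target onto polynomials of degree at most $\ell$ (Ghorbani et al., 2021; Mei et al., 2022). For $y=\operatorname{sign}(v\cdot x)$ and $\ell=2$, this projection is a positive multiple of $v\cdot x$. This gives the example in the introduction.

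For a fixed dataset, the limiting training ODE depends continuously on $\lambda$. So in this example, when $\lambda$ is small enough, training first passes near an almost perfect classifier and then converges to one at chance level.

## 5 Related Works and Conclusion

Learning curves for standard kernel regression at polynomial sample sizes were obtained by Ghorbani et al. (2021) and Mei et al. (2022). Misiakiewicz (2022) and Xiao et al. (2022) treated the critical sizes, and Zhang et al. (2024) gave the exact orders for interpolation. These works use function values only. They find multiple descent, but a linear target is learnt between consecutive critical sizes. Our replacement of the high-degree part of the kernel by a ridge comes from this literature, and our use of leave-one-out resolvents is in the spirit of Misiakiewicz and Saeed (2024).

For training with derivatives, Cocola and Hand (2020) proved convergence of the training loss. Fisher et al. (2025) used the replica method to compute test errors of random-feature models. They work with $N\asymp d$ and a bounded number of directional derivatives of the target. In our problem, all $d$ derivatives are constrained to be zero.

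Robust training is known to overfit (Rice et al., 2020), even without label noise (Donhauser et al., 2021). The closest kernel result that we know is that of Zhang and Li (2023). They derive small-perturbation limits of adversarial training and noise augmentation, and exhibit cases in which these generalise worse than standard kernel regression. Fu and Wang (2024) show that their model of adversarial training returns to the standard NTK solution after a long time. Bubeck and Sellke (2021) use isoperimetry to obstruct smooth interpolation, and the Poincaré inequality plays a related role in our bound on the signal. To our knowledge, neither the periodic law nor the chance-level theorem has appeared before.

We have shown that the limit of robust training loses a linear signal in a sampling fluctuation, and that polynomially more data does not remove this fluctuation. Our results concern the kernel regime, uniform spherical inputs and training to convergence. They leave open the sample sizes $N=O(d^2)$, and GeLU networks with one hidden layer, for which Assumption 2.3 fails.

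## A Additional Notations and Standard Tools

We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure on the sphere, and $\nabla$ is the tangential gradient.

Let $P_k$ be the projection onto the spherical harmonics of degree $k$. This space has dimension $n_k\asymp d^k$, reproducing kernel $Z_k$ with $Z_k(x,x)=n_k$, and Laplace eigenvalue $\ell_k=k(k+d-2)$. Hence $\|\nabla g\|^2\asymp d\operatorname{Var}(g)$ for polynomials $g$ of bounded degree.

We write $X=O_*(\epsilon)$ if $(\mathbb E|X|^p)^{1/p}\le C_p\epsilon$ for every $p<\infty$. By Hölder's inequality, such bounds multiply. We put
$$\eta=d/\sqrt N\to0,\qquad \theta_k=n_k/(Nd).$$

We use the following published facts.

- **Schoenberg (1942).** A continuous function of $t=x\cdot x'$ that is positive semidefinite on spheres of all dimensions is a power series with non-negative summable coefficients.
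- **Hypercontractivity (Beckner, 1992).** A polynomial $g$ of degree at most $m$ on the sphere satisfies $\|g\|_{L^p}\le(p-1)^{m/2}\|g\|$ for $p\ge2$. This extends to vector-valued polynomials by Minkowski's inequality, and implies $\|g\|\le C_m\|g\|_{L^1}$.
- **Burkholder's inequality**, in the following form. Let $X$ be a Hilbert-valued function of $n$ independent variables, and let $X_j$ not depend on the $j$-th one. If $X-X_j=O_*(\epsilon)$ uniformly in $j$, then $X-\mathbb EX=O_*(\sqrt n\,\epsilon)$.
- **Carbery and Wright (2001).** For a log-concave probability measure $\mu$ and a nonzero polynomial $g$ of degree at most $m$, we have $\mu(|g|\le\epsilon\|g\|_{L^2(\mu)})\le C_m\epsilon^{1/m}$.

## B Structure of the Limiting JNTK

### B.1 Proof of Lemma 2.2

Call a kernel *admissible* if it has a $C^1$ Hilbert-valued feature map on $\mathbb R^d\setminus\{0\}$ for every $d$, and is a function of the two norms and the angle that does not depend on $d$. Sums and products of admissible kernels are admissible.

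If $\Sigma^{(l)}$ is admissible, its Gaussian process $g$ is $C^1$ as a map into every $L^p$, $p<\infty$. Then $\phi(g)$ and $\dot\phi(g)$ are $C^1$ into $L^2$. Thus all $\Sigma^{(l)}$, all $\Gamma^{(l)}$, and $K$ are admissible.

For an admissible kernel, $\mathbf K(t)$ is symmetric, and Schoenberg's theorem applies to $v^\top\mathbf K(t)v$ for each $v\in\mathbb R^2$. Polarisation gives the matrices $A_k$, which we write as $A_k[K]$ when the kernel varies. By monotone convergence, the squared norm of a unit tangential derivative of the feature map is
$$\lim_{t\uparrow1}\sum_ka_k\frac{1-t^k}{1-t}=\sum_kka_k.$$
This sum is therefore finite.

We next record a product rule. If $a_j[K_2]>0$, there is an invertible matrix $U$ such that
$$A_{k+j}[K_1K_2]\succeq U A_k[K_1]U^\top\quad\text{for all }k.\tag{2}$$
Indeed, the matrix function of $K_1K_2$ is $J(\mathbf K_1\otimes\mathbf K_2)J^\top$, where $J(p\otimes q)=(p_0q_0,\,p_1q_0+p_0q_1)$. Choose $q$ with $q_0\ne0$ and $A_j[K_2]\succeq qq^\top$, and put $Up=J(p\otimes q)$.

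The kernel $K$ has the summand $\Sigma^{(1)}\prod_{j=1}^{L-1}\Gamma^{(j)}$, and the product is positive on the diagonal of the sphere. By (2), it suffices to prove the last claim of the lemma for $\Sigma^{(1)}$. With orthonormal Hermite polynomials $h_k$,
$$A_k[\Sigma^{(1)}]=p_kp_k^\top,\qquad p_k=\mathbb E\big[(\phi(z),z\dot\phi(z))\,h_k(z)\big].$$
Suppose that $v\ne0$ is orthogonal to $p_k$ for all $k>m$. Then $v_0\phi+v_1z\dot\phi$ is a polynomial of at most linear growth, so it is affine.

If $v_1=0$, then $\phi$ is affine. Otherwise, $\phi$ is smooth away from $0$ and $(v_0+2v_1)\ddot\phi+v_1z\dddot\phi=0$. So $\ddot\phi$ is a multiple of a power of $|z|$ on each half-line. No power is integrable on a half-line, and $\dot\phi$ is bounded, so $\ddot\phi=0$. Both cases contradict Assumption 2.1. ∎

### B.2 Proof of Lemma 2.4

For both activations, $a_0[\Gamma^{(l)}]\ge(\mathbb E\dot\phi(z))^2>0$.

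**erf.** Each $\Sigma^{(l)}$ is odd in $t$ and each $\Gamma^{(l)}$ is even, so $K$ is odd. By Williams (1997), $\Sigma^{(1)}$ is a positive multiple of
$$\arcsin\frac{2rr't}{\sqrt{(1+2r^2)(1+2r'^2)}}.$$
For odd $k$, the vector $p_k$ is therefore a nonzero multiple of $(1,k/3)$. Both claims follow from (2) with $j=0$.

**GeLU.** Here $\phi(z)$ is a positive multiple of $z\Phi(z)$, where $\Phi$ is the normal distribution function. Its Hermite coefficients $\hat\phi_0$ and $\hat\phi_1$ are nonzero, as are infinitely many others. On the sphere,
$$\Sigma^{(2)}=\sum_n\hat\phi_n^2\,(\hat\phi_0^2+\hat\phi_1^2t+\cdots)^n,$$
which has only positive coefficients. Hence all degrees are active.

We apply (2) to the summand $\Sigma^{(0)}\prod_j\Gamma^{(j)}$, with $K_1=\Gamma^{(1)}$ and a shift of one degree. It then suffices to show that $A_0[\Gamma^{(1)}]\succ0$. Put
$$F(r)=\mathbb E\phi(rz),\qquad q(r)=\mathbb E\phi(rz)^2,\qquad H(r)=\mathbb E\ddot\phi(\sqrt{q(r)}z).$$
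The zeroth Wiener chaos contributes a positive constant to $\Gamma^{(1)}$, because $\dot\phi-\dot\phi(0)$ is odd. The first chaos contributes $H(r)H(r')\Sigma^{(1)}$, which contains the summand $(HF)(r)(HF)(r')$. So we only need $(HF)'(1)\ne0$.

Gaussian integration gives $F\propto r^2(1+r^2)^{-1/2}$ and $H\propto(2+q)(1+q)^{-3/2}$. Since $q(1)=1$,
$$(\log HF)'(1)=\frac32-\frac5{12}q'(1),\qquad q'(1)=2+2\,\frac{\mathbb E[z^3\Phi(z)\Phi'(z)]}{\mathbb E[z^2\Phi(z)^2]}.$$
The numerator is at most $\int_0^\infty z^3\Phi'(z)^2dz=1/(4\pi)$, and the denominator is at least $1/4$. Thus $q'(1)\le2+2/\pi<18/5$, and the logarithmic derivative is positive. ∎

### B.3 Reduction to a polynomial ridge estimator

Split each gradient into its radial and tangential parts. This is an orthogonal change of coordinates, and the observations at $x$ then lie in $\mathbb R^2\oplus x^\perp$. We call the two summands the *scalar* and *tangential* parts. Let $e_0,e_1$ be the value and radial coordinate vectors.

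Fix an integer $m\ge6M+13$. Let $\mathcal H$ be the RKHS of pairs $\mathbf u=(u,u_r)$ on the sphere with matrix kernel $\sum_{k\le m}A_kt^k$. Define
$$T_x\mathbf u=(u(x),u_r(x),\nabla u(x))\in\mathbb R^2\oplus\mathbb R^d,\qquad T_i=T_{x_i},$$
$$D=R\oplus\rho I,\qquad R=\sum_{k>m}A_k\succ0,\qquad\rho=\sum_{k>m}ka_k>0.$$
The vectors $T_x^*(\xi,\beta)$ are represented isometrically by
$$\big(A_k^{1/2}\xi\otimes x^{\otimes k}+A_k^{1/2}e_0\otimes\partial_{(I-xx^\top)\beta}\,x^{\otimes k}\big)_{k\le m}.$$
Consequently,
$$\|T_x\|_{\rm op}\lesssim1,\qquad\|T_x-T_{x'}\|_{\rm op}\lesssim|x-x'|.\tag{3}$$
Define $\mathbf f=(f,f_r)$ and the vectors $c_i$ by the linear system
$$\mathbf f=\sum_iT_i^*c_i,\qquad T_i\mathbf f+Dc_i=y_ie_0.\tag{4}$$

**Lemma B.1.** *We have $\lambda_{\min}(\boldsymbol\Theta)\gtrsim1$ with probability tending to one, and $\|f_{\rm ntk}-f\|=O_{\mathbb P}(d^{-4})$.*

*Proof.* By invariance under the stabiliser of $x_i$, the $i$-th diagonal block of $\boldsymbol\Theta$ is $\mathbf K(1)\oplus(\sum ka_k)I$. On $\mathbb R^2\oplus x_i^\perp$, this equals $T_iT_i^*+D$.

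An off-diagonal block differs from $T_iT_j^*$ by terms involving at most two derivatives of $\sum_{k>m}A_kt^k$ at $t=x_i\cdot x_j$. The difference has operator norm $O(|t|^{m-1})$ for $|t|\le1/2$. With probability tending to one, $|x_i\cdot x_j|\le d^{-1/3}$ for all $i\ne j$. Then $\boldsymbol\Theta$ is within $O(Nd^{-(m-1)/3})$, in operator norm, of the matrix $(T_iT_j^*+\delta_{ij}D)\succeq\lambda_{\min}(D)I$. This proves the first claim.

The coefficient vectors of (1) and (4) thus have norm $O_{\mathbb P}(\sqrt N)$, and differ by $O_{\mathbb P}(N^{3/2}d^{-(m-1)/3})$. The omitted part of the first row of $\Theta(x,x_i)$ is $O(|x\cdot x_i|^m)$ everywhere, since $\sum ka_k<\infty$. Its $L^2$ norm is $O(d^{-m/2})$. Therefore
$$\|f_{\rm ntk}-f\|=O_{\mathbb P}(N^2d^{-(m-1)/3}+Nd^{-m/2})=O_{\mathbb P}(d^{-4}).\qquad∎$$

We also need the harmonic description of $\mathcal H$. The Gegenbauer expansion writes $t^j$ as a convex combination of the $Z_k/n_k$ with $k\le j$. The weight of $k=j$ is $1-O(1/d)$, and the weight of $k=1$ in $t^3$ is $3/(d+2)$. Hence the kernel of $\mathcal H$ is $\sum_{k\le m}B_kZ_k/n_k$, where
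$$B_k=A_k+O(1/d),\qquad B_1\succeq\tfrac3{d+2}(A_1+A_3).$$
For $v\in\mathbb R^2$ and a harmonic $g$ of degree $k$, the reproducing property gives
$$\langle\mathbf u,B_kv\,g\rangle_{\mathcal H}=n_k\langle v\cdot\mathbf u,g\rangle.\tag{5}$$
Put $b_k=(B_k)_{00}$. By (5) and Cauchy–Schwarz,
$$n_k\|P_ku\|^2\le b_k\|\mathbf u\|_{\mathcal H}^2,\qquad n_k\|P_ku_r\|^2\lesssim\|\mathbf u\|_{\mathcal H}^2.\tag{6}$$
Let $\nu_k=B_ke_0/b_k$, with $\nu_k=e_0$ if $b_k=0$. We have $|\nu_k|\lesssim1$, because $|(A_j)_{01}|\lesssim a_j$ for each of the finitely many $j\le m$. By (5), the maps
$$Q_k\mathbf u=\nu_kP_ku$$
are mutually orthogonal projections of $\mathcal H$. They commute with the action of $O(d)$. We put $Q=\sum_{k=1}^mQ_k$, and note that $Q$ leaves $\nabla u$ unchanged.

## C Leave-One-Out Estimates

Let $G=I+\sum_iT_i^*D^{-1}T_i$. Then (4) gives $G\mathbf f=\sum_iy_iT_i^*D^{-1}e_0$. We write $T\mathbf u$ for the function $x\mapsto T_x\mathbf u$. The next proof is a variant of the small-ball method of Mendelson (2015).

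**Lemma C.1 (Lower Isometry).** *There is $\Xi=O_*(1)$ such that $N\|T\mathbf u\|^2\le\Xi\,\langle\mathbf u,G\mathbf u\rangle_{\mathcal H}$ for all $\mathbf u\in\mathcal H$. The same holds after deleting one or two examples.*

*Proof.* On polynomials of degree at most $m$, put $\|g\|_\star^2=\sum_kn_k\|P_kg\|^2$. The reproducing kernel of this norm equals $m+1$ on the diagonal. Let $\hat{\mathbb E}$ denote the sample average. Symmetrisation, contraction and the bounded-differences inequality give
$$\Xi_0:=\sqrt N\sup_{\|g\|_\star\le1}\big|\hat{\mathbb E}|g|-\|g\|_{L^1}\big|=O_*(1).$$
By hypercontractivity,
$$\|g\|\lesssim\hat{\mathbb E}|g|+\Xi_0\|g\|_\star/\sqrt N.\tag{7}$$
Put $\epsilon=\Xi_0\|\mathbf u\|_{\mathcal H}/\sqrt N$. By (6) and (7), $\|u\|+\|u_r\|\lesssim\hat{\mathbb E}|T\mathbf u|+\epsilon$.

Let $\tilde u$ be the harmonic extension of $u$, and $\partial\tilde u$ its Euclidean gradient. Partial derivatives of degree-$k$ harmonics are harmonics of degree $k-1$, so
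$$\sum_{j\le d}\|\partial_j\tilde u\|_\star^2=\sum_{k\ge1}n_{k-1}(\ell_k+k^2)\|P_ku\|^2\lesssim\|\mathbf u\|_{\mathcal H}^2.$$
Apply (7) to each $\partial_j\tilde u$ and use the triangle inequality in $\mathbb R^d$. This gives
$$\|\partial\tilde u\|\lesssim\hat{\mathbb E}|\partial\tilde u|+\epsilon\le\hat{\mathbb E}|\nabla u|+\hat{\mathbb E}\Big|\sum_kkP_ku\Big|+\epsilon.$$
The middle term on the right is at most $\|\sum_kkP_ku\|+C\epsilon\lesssim d^{-1/2}\|\partial\tilde u\|+\epsilon$, so it can be absorbed. Hence $\|T\mathbf u\|\lesssim\hat{\mathbb E}|T\mathbf u|+\epsilon$. Squaring proves the lemma with $\Xi=C(1+\Xi_0^2)$. ∎

From now on, unless a fresh example is specified, $(x,y)=(x_1,y_1)$ and $c=c_1=(\xi,\beta)\in\mathbb R^2\oplus x^\perp$. A prime denotes an object computed without this example. Put
$$V=D+T_xG'^{-1}T_x^*,\qquad\bar G=\mathbb EG'^{-1},\qquad\bar V=D+T_x\bar GT_x^*.$$
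Both $V$ and $\bar V$ lie between $D$ and $CI$. The operator $\bar G$ commutes with $O(d)$. So $\bar V$ acts on $\mathbb R^2\oplus x^\perp$ as $\bar R\oplus\bar\rho I$, where $\bar R$ and $\bar\rho$ do not depend on $x$.

Equation (4) and the Woodbury identity give
$$\mathbf f-\mathbf f'=G'^{-1}T_x^*c,\qquad Vc=ye_0-T_x\mathbf f',\tag{8}$$
$$G'^{-1}-G^{-1}=G'^{-1}T_x^*V^{-1}T_xG'^{-1},\qquad D^{-1}T_xG^{-1}=V^{-1}T_xG'^{-1}.\tag{9}$$
If $\mathbf u\in\mathcal H$ is deterministic, or a symmetric function of the examples, then (4) and exchangeability give
$$\mathbb E\langle\mathbf f,\mathbf u\rangle_{\mathcal H}=N\,\mathbb E\big[\xi\cdot\mathbf u(x)+\beta\cdot\nabla u(x)\big].\tag{10}$$

By Cauchy–Schwarz, $\langle\mathbf f,G\mathbf f\rangle_{\mathcal H}\lesssim\sum_iy_i^2$. With Lemma C.1, this gives the first two bounds below, for both $\mathbf f$ and $\mathbf f'$:
$$\|\mathbf f\|_{\mathcal H}=O_*(\sqrt N),\quad\|T\mathbf f\|=O_*(1),\quad c=O_*(1),\quad\|T(\mathbf f-\mathbf f')\|=O_*(N^{-1/2}).\tag{11}$$
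The third follows from (8) and hypercontractivity in $x$. The fourth follows from Lemma C.1, since $\langle\mathbf f-\mathbf f',G'(\mathbf f-\mathbf f')\rangle_{\mathcal H}\lesssim|c|^2$.

**Lemma C.2 (Concentration).** *Let $F,F_1,F_2$ be linear maps from $\mathcal H$ to Euclidean spaces.*

*(a) If $F$ and the other examples are jointly independent of $x$, and $\operatorname{tr}(FG'^{-1}F^*)=O_*(\epsilon^2)$, then $T_xG'^{-1}F^*=O_*(\epsilon/\sqrt N)$.*

*(b) If $F_1,F_2$ are deterministic, then $F_1(G'^{-1}-\bar G)F_2^*=O_*(|F_1||F_2|/\sqrt N)$. This also holds conditionally on $x$ for maps that depend only on $x$.*

*Proof.* (a) Apply Lemma C.1 to the columns of $G'^{-1}F^*$. This gives
$$\mathbb E_x|T_xG'^{-1}F^*|^2\le\Xi'\operatorname{tr}(FG'^{-1}F^*)/N.$$
The entries are polynomials in $x$ of degree at most $m+1$, so hypercontractivity bounds the higher moments.

(b) Apply (9) and part (a) to the dataset of size $N-1$. Deleting one further example changes $F_1G'^{-1}F_2^*$ by $O_*(|F_1||F_2|/N)$. Burkholder's inequality completes the proof. ∎

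The scalar rows of $T_x$ have Frobenius norm $O(1)$, and the tangential rows have Frobenius norm $O(\sqrt d)$. So, for any deterministic orthogonal projection $\Pi$, the scalar, mixed and tangential blocks of $T_x\Pi(G'^{-1}-\bar G)T_x^*$ are, respectively,
$$O_*(\eta/d),\qquad O_*(\eta/\sqrt d),\qquad O_*(\eta).\tag{12}$$
Taking $\Pi=I$ gives these bounds for $V-\bar V$.

**Lemma C.3.** *Put $s^2=\mathbb E\|\nabla f\|^2$. Both $\|\nabla f\|^2$ and $\|\nabla f'\|^2$ equal $s^2+O_*(\eta/d)$. For deterministic $g$ with $\|g\|\lesssim1$,*
$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g)+O_*((Nd)^{-1/2}).$$

*Proof.* For a scalar functional $F$, we have $FG'^{-1}F^*=\sup_{\mathbf u}(F\mathbf u)^2/\langle\mathbf u,G'\mathbf u\rangle_{\mathcal H}$.

Take $F\mathbf u=\langle\nabla f',\nabla u\rangle$. By Lemma C.1 and (11), the supremum is $O_*(1/N)$. By (8) and Lemma C.2(a), $F(\mathbf f-\mathbf f')=O_*(1/N)$. Together with (11), this gives $\|\nabla f\|^2-\|\nabla f'\|^2=O_*(1/N)$.

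For $F\mathbf u=\operatorname{Cov}(u,g)$, the supremum is $O_*(1/(Nd))$, so $F(\mathbf f-\mathbf f')=O_*(1/(N\sqrt d))$. Burkholder's inequality gives both claims. ∎

## D Proof of Theorem 3.1

### D.1 The signal

Let $\boldsymbol\mu=(\mu,\mu_r)=\mathbb E\mathbf f$.

**Lemma D.1.** *We have $\operatorname{Var}(\mu)\lesssim d^{-2}$ and $\langle\mu,w\rangle\asymp1/d$. Moreover, $\mathbb E[w(x)\xi]=\gamma_de_0+o(1)$ for a number $\gamma_d\asymp1$.*

*Proof.* Let $h(x)\in\mathbb R^2\oplus x^\perp$ be a deterministic field. Lemma C.2(b) gives $\mathbb E|(V-\bar V)h(x)|^2\lesssim\eta^2\|h\|^2/d$. By (8) and (11),
$$\mathbb E[h(x)\cdot\bar Vc]=\mathbb E[h(x)\cdot(ye_0-T_x\boldsymbol\mu)]+O(\eta\|h\|/\sqrt d).\tag{13}$$

Use (10) with $\mathbf u=Q\boldsymbol\mu$. Its left side is $\|Q\boldsymbol\mu\|_{\mathcal H}^2\ge0$, and $\|Q\boldsymbol\mu\|\lesssim\|\nabla\mu\|/\sqrt d$. Evaluating the term with $\beta$ by (13), with $h=(0,\nabla\mu)$, we obtain
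$$0\le C\|\nabla\mu\|/\sqrt d-\|\nabla\mu\|^2/\bar\rho.$$
Thus $\|\nabla\mu\|^2\lesssim1/d$, which is the first claim.

Next use (10) with $\mathbf u=e_0w$ and $\mathbf u=e_1w$. Assumption 2.3 gives $\|B_1^{-1}\|_{\rm op}\lesssim d$. By (5) and (11), the left sides are $O(d^2)$. Therefore
$$\mathbb E[w(x)\xi]=\gamma_de_0+O(\eta^2),\qquad\gamma_d:=-\mathbb E[\beta\cdot\nabla w(x)].$$
Equation (13) with $h=we_0$ gives $\bar R_{00}\gamma_d=\mathbb E[yw(x)]+o(1)$, so $\gamma_d\asymp1$. With $h=(0,\nabla w)$, it gives $\bar\rho\gamma_d=(d-1)\langle\mu,w\rangle+O(\eta)$. ∎

It follows that $s^2\ge(d-1)\langle\mu,w\rangle^2\gtrsim1/d$. Lemma C.3 now says that
$$\|\nabla f\|^2=s^2(1+O_*(\eta)),\qquad\|\nabla f'\|^2=s^2(1+O_*(\eta)).\tag{14}$$
By hypercontractivity, $\nabla f'(x)=O_*(s)$.

Consider the tangential rows of $Vc=ye_0-T_x\mathbf f'$. The tangential block of $V$ is at least $\rho I$, and the mixed block is $O_*(\eta s)$ by (12). This gives the first bound below. A second use of (12) gives the other:
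$$\beta=O_*(s),\qquad\bar\rho\,\beta=-\nabla f'(x)+O_*(\eta s).\tag{15}$$

### D.2 Lower bound on the fluctuation

**Lemma D.2.** $s^2\gtrsim\tau/d$.

*Proof.* Fix $k\in\mathcal K$ with $2\le k\le m$, so that $b_k\asymp1$. Consider the random harmonic
$$\zeta=\sum_{i\le N}w(x_i)Z_k(x_i,\cdot).$$
Its summands are independent, and they are centred because $P_kw=0$. Hence
$$\mathbb E\|\zeta\|^2=Nn_k,\qquad\mathbb E\zeta'(x)^2\le Nn_k,\qquad\mathbb E|\nabla\zeta'(x)|^2\le\ell_kNn_k.$$
The gradient of $Z_k(x,\cdot)$ vanishes at $x$. Thus $\zeta(x)=n_kw(x)+\zeta'(x)$ and $\nabla\zeta(x)=\nabla\zeta'(x)$.

Equations (5) and (10), with $\mathbf u=\nu_k\zeta$, give
$$n_k\,\nu_k\cdot\mathbb E[w(x)\xi]=\frac{n_k}{Nb_k}\mathbb E\langle f,\zeta\rangle-\mathbb E\big[(\nu_k\cdot\xi)\zeta'(x)+\beta\cdot\nabla\zeta'(x)\big].$$
The left side is of order $n_k$ by Lemma D.1, since $\nu_k\cdot e_0=1$. On the right, we use Cauchy–Schwarz, (15) and $\mathbb E\|P_kf\|^2\lesssim s^2/d$. We obtain
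$$n_k\lesssim\sqrt{Nn_k}\,\Big(\frac{n_ks}{N\sqrt d}+1+s\sqrt d\Big).$$
Since $1\lesssim s\sqrt d$, this reads $\sqrt{\theta_k}\lesssim s(1+\theta_k)$. Thus $s^2\gtrsim\min(\theta_k,1/\theta_k)$.

The terms $k=1$ and $k>m$ contribute $O(1)$ to $\tau$, and we already know that $s^2\gtrsim1/d$. ∎

### D.3 Upper bound on the fluctuation

The next inequality is also used in Appendix E.

**Lemma D.3 (Energy Inequality).** *Let $\pi$ be either $P_k$ with $1\le k\le m$, or the map $g\mapsto(g-g\circ S)/2$ for a fixed reflection $S$. Let $\Pi$ be the orthogonal projection $\mathbf u\mapsto\sum_{j=1}^m\nu_jP_j\pi u$ of $\mathcal H$. Then*
$$\mathbb E\|\nabla\pi f'\|^2\le\bar\rho\,\mathbb E\big[c^\top T_x\Pi\bar GT_x^*c\big]+C\big(s/\sqrt d+\eta s^2\big).$$

*Proof.* By (10) and (8),
$$0\le\tfrac1N\mathbb E\langle\mathbf f,\Pi\mathbf f\rangle_{\mathcal H}=\mathbb E[\xi\cdot(\Pi\mathbf f')(x)]+\mathbb E[\beta\cdot\nabla\pi f'(x)]+\mathbb E[c^\top T_x\Pi G'^{-1}T_x^*c].$$
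The first term is $O(s/\sqrt d)$, because $\|\Pi\mathbf f'\|^2\lesssim\operatorname{Var}(f')$.

The map $\pi$ is an orthogonal projection that commutes with the Laplacian. So, by (15), the second term is $-\mathbb E\|\nabla\pi f'\|^2/\bar\rho+O(\eta s^2)$.

By (12) and (15), replacing $G'^{-1}$ by $\bar G$ in the third term costs $O(\eta/d+\eta s/\sqrt d+\eta s^2)=O(\eta s^2)$. ∎

**Lemma D.4.** *For $1\le k\le m$, we have $\|T_xQ_k\bar GT_x^*\|_{\rm op}\lesssim\min(b_k,\theta_k)+d/N$.*

*Proof.* We may assume $b_k>0$. Write $\nu_k=(1,\nu)$ and define
$$\Psi_x\mathbf u=(P_ku)(x),\qquad\Omega_x\mathbf u=(P_ku_r)(x)-\nu(P_ku)(x),$$
$$\chi=\Psi_x\bar G\Psi_x^*,\qquad q=\Omega_x\bar G\Psi_x^*.$$
By Schur's lemma, $\bar G$ preserves harmonic degrees, and $F\bar GF^*=\chi/n_k$ whenever $F\mathbf u=\langle u,Y\rangle$ for a unit harmonic $Y$ of degree $k$. Equation (6) and Lemma C.1 therefore give $\chi\lesssim\min(b_k,\theta_k)$.

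By symmetry, the mixed blocks of $T_xQ_k\bar GT_x^*$ vanish. Its tangential block is $\ell_k\chi/(d-1)$ times the identity on $x^\perp$. Its scalar block is $\nu_k(\chi\nu_k+qe_1)^\top$. It remains to show that $|q|\lesssim\chi+d/N$.

Put $b^\perp=(B_k)_{11}-\nu^2b_k\ge0$. By (5), $\Omega_x^*=(b^\perp/n_k)\,e_1Z_k(x,\cdot)$. In particular, $\Omega_x\Psi_x^*=0$.

Let $\tilde x$ be an independent uniform point. By (9) and Lemma C.2(a),
$$\mathbb E\,\Omega_{\tilde x}G^{-1}\Psi_{\tilde x}^*=q+O(1/N).$$
Substitute $G^{-1}=I-\sum_iT_i^*D^{-1}T_iG^{-1}$. Then use exchangeability, (9), and the identity $\mathbb E_{\tilde x}[Z_k(\tilde x,x)\Psi_{\tilde x}]=\Psi_x$. The result is
$$q=-\frac{Nb^\perp}{n_k}\,\mathbb E[e_1^\top V^{-1}p]+O(1/N),\qquad p:=T_xG'^{-1}\Psi_x^*.$$

The conditional mean of $p$ given $x$ is $\bar p=(\chi\nu_k+qe_1,0)$. By Lemma C.2(b), both $p-\bar p$ and
$$(V^{-1}-\bar V^{-1})e_1=-V^{-1}(V-\bar V)\bar V^{-1}e_1$$
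are $O_*(\sqrt{d/N})$. Also, $\mathbb E[\bar V^{-1}(p-\bar p)]=0$. It follows that
$$\mathbb E[e_1^\top V^{-1}p]=\varsigma q+O(\chi+d/N),\qquad\varsigma:=\mathbb E[e_1^\top V^{-1}e_1]\asymp1.$$
With $\kappa=Nb^\perp/n_k\ge0$, we conclude that $(1+\kappa\varsigma)|q|\lesssim\kappa(\chi+d/N)+1/N$. This proves the required bound. ∎

### D.4 Completing the proof

Lemmas D.3 and D.4, together with $d/N\lesssim1/d\lesssim s/\sqrt d$, give
$$\mathbb E\|\nabla P_kf'\|^2\lesssim\min(b_k,\theta_k)+s/\sqrt d+\eta s^2.$$
By (6) and (11), the same quantity is $O(1/\theta_k)$. For $k\notin\mathcal K$, we have $b_k\lesssim1/d$. Summing over $1\le k\le m$ and using (14), we get
$$s^2\lesssim\tau/d+s/\sqrt d+\eta s^2.$$
Since $\eta\to0$ and $\tau\ge1$, this yields $s^2\lesssim\tau/d$. With Lemma D.2,
$$s^2\asymp\tau/d.\tag{16}$$

By (14) and (16), $\operatorname{Var}(f)\asymp\tau/d^2$ with probability tending to one. Lemmas C.3 and D.1, applied to $g=w$ and $g=\mathbb E[y\mid x=\cdot\,]$, give the two covariance bounds for $f$. Lemma B.1 transfers all three bounds to $f_{\rm ntk}$ and supplies the eigenvalue bound.

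Finally, $\operatorname{Var}(y)\asymp1$ by Assumption 2.5. If $\mathbb E[y\mid x]$ is affine, we may take $w$ to be its normalised linear part. Then $\operatorname{Cov}(f_{\rm ntk},y)\asymp\operatorname{Cov}(f_{\rm ntk},w)$. ∎

## E Proof of Theorem 4.1

By (16), the hypothesis $\tau\to\infty$ means that $s/\sqrt d=o(s^2)$.

**Lemma E.1 (No Preferred Direction).** *If $\tau\to\infty$, then $\mathbb E\|v\cdot\nabla f'\|^2=o(s^2)$, uniformly over unit vectors $v$.*

*Proof.* Put $X=\mathbb E\|v\cdot\nabla f'\|^2$. By averaging over an orthonormal basis of $v^\perp$, we find a deterministic unit vector $\tilde v\perp v$ with $\mathbb E\|\tilde v\cdot\nabla f'\|^2\lesssim s^2/d$.

Let $\omega=(v-\tilde v)/\sqrt2$. The reflection $S=I-2\omega\omega^\top$ exchanges $v$ and $\tilde v$. We apply Lemma D.3 with $\pi g=(g-g\circ S)/2$, and estimate both sides in terms of $X$.

For the left side, observe that
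$$2v\cdot\nabla\pi f'=v\cdot\nabla f'-(\tilde v\cdot\nabla f')\circ S,\qquad 2\tilde v\cdot\nabla\pi f'=\tilde v\cdot\nabla f'-(v\cdot\nabla f')\circ S.$$
Keeping only these two components of the gradient gives
$$\mathbb E\|\nabla\pi f'\|^2\ge X/2-o(s^2).\tag{17}$$

For the right side, let $W\mathbf u=(\mathbf u-\mathbf u\circ S)/2$. This orthogonal projection commutes with $Q$ and $\bar G$, and $\Pi=QW$. Hence
$$c^\top T_x\Pi\bar GT_x^*c=\langle QWT_x^*c,\ \bar GWT_x^*c\rangle_{\mathcal H}.$$
Since $|x-Sx|=O_*(d^{-1/2})$, equation (3) gives, in the norm of $\mathcal H$,
$$WT_x^*c=\tfrac12\big(T_x^*(\xi,\beta)-T_{Sx}^*(\xi,S\beta)\big)=(\omega\cdot\beta)\,T_x^*(0,\omega)+O_*(d^{-1/2}).$$
The vector $T_x^*(0,\omega)$ is fixed by $Q$. By the definition of $\bar V$, the quadratic form of $\bar G$ at this vector is $(\bar\rho-\rho)(1-(\omega\cdot x)^2)$. Using (15), we obtain
$$\begin{aligned}\bar\rho\,\mathbb E[c^\top T_x\Pi\bar GT_x^*c]&\le\bar\rho(\bar\rho-\rho)\,\mathbb E(\omega\cdot\beta)^2+O(s/\sqrt d)\\&=(1-\rho/\bar\rho)\,\mathbb E\|\omega\cdot\nabla f'\|^2+o(s^2)\\&=(1-\rho/\bar\rho)\,X/2+o(s^2).\end{aligned}$$
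Combining this with (17) and Lemma D.3 gives $(\rho/\bar\rho)X=o(s^2)$. Since $\rho/\bar\rho\gtrsim1$, the lemma follows. ∎

In the rest of the proof, $(x,y)$ is a fresh example. Put $\sigma=s/\sqrt d\gtrsim1/d$. By (11), (14) and Lemma B.1, we have $\operatorname{Var}(f')\asymp\sigma^2$ with probability tending to one, and
$$\|f_{\rm ntk}-f'\|=o_{\mathbb P}(\sigma).\tag{18}$$

**Lipschitz functions of the predictor.** Let $g(x)=\mathbb E[y\mid x]$, which has mean zero. Let $h$ be the mean-zero solution of $-\Delta h=g$ on the sphere. Then $\|\nabla h\|^2\le1/(d-1)$.

The function $h$ depends only on $v\cdot x$, so $\nabla h$ is parallel to $v-(v\cdot x)x$. Consequently,
$$|\nabla h\cdot\nabla f'|^2\le|\nabla h|^2\big((v\cdot\nabla f')^2+(v\cdot x)^2|\nabla f'|^2\big).$$
The bracket has integral $o_{\mathbb P}(s^2)$, by Lemma E.1 and hypercontractivity. For Lipschitz $\psi$, integration by parts gives $\langle g,\psi(f')\rangle=\langle\nabla h,\nabla(\psi\circ f')\rangle$. By Cauchy–Schwarz and (18),
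$$\sup_{\operatorname{Lip}(\psi)\le1}\big|\mathbb E_{x,y}[y\,\psi(f_{\rm ntk}(x))]\big|=o_{\mathbb P}(\sigma).\tag{19}$$

**Anti-concentration.** Choose an independent radius $r$ such that $rx$ is uniform in the unit ball. The harmonic extension $\tilde f'$ of $f'$ is a polynomial of degree at most $m$, and
$$\mathbb E_{r,x}\big(\tilde f'(rx)-f'(x)\big)^2=\sum_{k=1}^m\mathbb E(1-r^k)^2\,\|P_kf'\|^2\lesssim\operatorname{Var}(f')/d^2.$$
So, with probability tending to one, $\tilde f'-\theta$ has $L^2$ norm $\gtrsim\sigma$ on the ball for every $\theta$.

The uniform measure on the ball is log-concave. For each fixed $\epsilon>0$, the Carbery–Wright inequality, Chebyshev's inequality and (18) give
$$\sup_\theta\mathbb P_x\big(|f_{\rm ntk}(x)-\theta|\le\epsilon\sigma\big)\le C\epsilon^{1/m}+o_{\mathbb P}(1).\tag{20}$$

**Thresholds.** Replace $\operatorname{sign}(\cdot-\theta)$ by its linear interpolation on $[\theta-\epsilon\sigma,\theta+\epsilon\sigma]$. The resulting function has Lipschitz constant $1/(\epsilon\sigma)$. By (19) and (20),
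$$\sup_\theta\big|\mathbb E_{x,y}[y\operatorname{sign}(f_{\rm ntk}(x)-\theta)]\big|\le C\epsilon^{1/m}+o_{\mathbb P}(1).$$
The test accuracy is $\frac12+\frac12\mathbb E_{x,y}[y\operatorname{sign}(f_{\rm ntk}(x)-\theta)]$, with the convention $\operatorname{sign}(0)=1$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
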